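# An Information-Computation Gap for Matrix Product State Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix product states (MPS) are the standard example of many-body states that can be learned in polynomial time. An $n$-qubit MPS of bond dimension $\chi$ is determined by $\tilde O(n\chi^2)$ single-copy measurements, but the guarantees known for efficient single-copy learners are at least cubic in $\chi$. We ask whether the extra factor of $\chi$ is the price of efficiency.

We extend the quantum low-degree framework of Chen, Gong, Haferkamp and Quek from testing to estimation, and show that in this framework the answer is yes. For chains of $\Theta(\log^2\chi)$ qubits under weak global depolarizing noise, we prove the following.

- Given $\chi^{3-c}$ copies of a random MPS, no estimator of copy-wise degree $\chi^{c/7}$ noticeably improves on guessing the maximally mixed state. This holds for every non-adaptive choice of single-copy POVMs.
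- The exponent remains $3$ if the copies are measured in batches of size $\chi^{o(1)}$, with arbitrary entanglement and adaptivity inside each batch and with noise acting per batch.
- The exponent is tight. Non-adaptive measurements of logarithmic depth on $\tilde O(\chi^3)$ single copies suffice to learn any such MPS in polynomial time.

## 1 Introduction

How many copies of a quantum state does it take to learn it quickly? Chen, Gong, Haferkamp and Quek [1] assess a learning protocol by three costs:

- **(A)** the number of copies;
- **(B)** the complexity of the measurements;
- **(C)** the running time of the classical post-processing.

An *information-computation gap* arises when the readouts determine the state but no fast algorithm can recover it from them. To predict such gaps, [1] brought the low-degree method to quantum learning. A problem is declared hard if, for every measurement strategy in a given class, low-degree functions of the readouts fail to solve it.

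**Fine-grained gaps.** Classically, this method is especially informative for problems that are solvable in polynomial time, but only with polynomially more data than is statistically necessary. The authors of [1] note the lack of such results in quantum learning and introduce quantum planted biclique to supply one. They place MPS tomography on the other side, among the problems that are efficient in all three respects.

**Two ways to learn an MPS.** An MPS has $O(n\chi^2)$ parameters. Because it is pure, classical shadows and exhaustive search learn it from $\tilde O(n\chi^2)$ single-copy measurements ([3] and [1, Remark 3.1]).

The polynomial-time method of Cramer et al. [2] works differently. It sweeps along the chain and performs tomography on marginals of rank about $\chi$. These marginals are mixed, and single-copy tomography of a $\chi$-dimensional mixed state takes $\Theta(\chi^3)$ copies [4, 5]. Exhaustive search therefore profits from the purity of the whole chain, while the sweep does not.

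> *Can an efficient single-copy learner exploit global purity, or does MPS tomography itself have an information-computation gap?*

### 1.1 Our contributions

We show that there is a gap in the low-degree model and determine its exponent. The hard instances are the usual random MPS, generated by Haar-random isometries. An estimator has *copy-wise degree* $k$ if it is a sum of arbitrary functions that each depend on the readouts of at most $k$ copies.

**Theorem 1.1** (Informal, see Theorem 7.1 and Corollary 7.7). *Let $\psi$ be a random MPS of bond dimension $\chi$ on $n\ge 34\log^2\chi$ qubits, with global depolarizing noise of rate $\eta$ on each copy. Measure*
$$m=o\!\left(\frac{\eta\,\chi^3}{n^3k^6}\right)$$
*copies with any non-adaptive single-copy POVMs. Then the mean-square optimal estimator of $\psi$ of copy-wise degree $k$ is within expected trace distance $o(1)$ of $I/2^n$. Even for the marginal on the first $\log\chi$ qubits, degree $k$ removes only an $o(1)$ fraction of the mean squared error of the best constant guess.*

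For example, take $n=34\log^2\chi$ and $\eta=\chi^{-o(1)}$. Then $\tilde O(\chi^2)$ copies determine the state, yet degree $\chi^{c/7}$ fails with $\chi^{3-c}$ copies. The low-degree heuristic reads this as a running time of $\exp(\chi^{\Omega(c)})$, far more than the length of the state vector.

The lower bound also covers multi-copy measurements. Testing a pure state against $I/2^n$ becomes trivial once the swap test is available, but estimation does not.

**Theorem 1.2** (Informal, see Theorem 7.1). *The same conclusions hold for $o(\eta\chi^3/(n^3k^6b^6))$ rounds of arbitrary joint measurements on $b$ copies each. Here each round is corrupted with probability $\eta$, and degree is counted in rounds.*

A joint measurement can simulate any adaptive strategy on its $b$ copies. Theorem 1.2 thus includes adaptivity within blocks in the sense of [1, Section 7.2].

**Theorem 1.3** (Informal, see Theorem 8.2). *Every MPS of bond dimension $\chi$ can be learned to infidelity $\varepsilon$ in polynomial time from $\tilde O(n^3\chi^3/\varepsilon^2)$ non-adaptive single-copy measurements of logarithmic depth, at any noise rate $\eta\le1/2$.*

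For polylogarithmic $n\ge34\log^2\chi$, constant noise and constant accuracy, the picture is as follows.

| Measurements | Post-processing | Copies |
|---|---|---|
| Single-copy, non-adaptive | Unbounded | $\tilde O(\chi^2)$ (known) |
| Single-copy, non-adaptive | Polylogarithmic degree | $\tilde\Omega(\chi^3)$ (Theorem 1.1) |
| Single-copy, non-adaptive | Polynomial time | $\tilde O(\chi^3)$ (Theorem 1.3) |
| Collective | Polynomial time | $\tilde O(\chi^2)$ (from [2, 6], see Remark 8.3) |

Any protocol needs $\Omega(\chi^2)$ copies, since the class contains all pure states on $2\log\chi$ qubits. In this problem, then, entangling the copies gains almost nothing statistically. Its benefit is computational.

### Roadmap

Section 2 defines the ensemble and the model. Sections 3 to 5 cover earlier work, the proof ideas and open problems. Section 6 bounds the low-degree advantage of any pure-state ensemble by cumulants. Section 7 estimates these cumulants for random MPS, and Section 8 proves the upper bounds.

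## 2 Preliminaries

**Notation.** Logarithms are base two. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. We set $\psi=|\psi\rangle\langle\psi|$, and $\rho_S$ is the marginal of $\rho$ on $S$.

### 2.1 Permutations and random matrix product states

For a permutation $\pi$ of $p$ copies, let $|\pi|$ be $p$ minus its number of cycles. The operator $P_\pi$ moves the content of copy $c$ to copy $\pi(c)$. On $(\mathbb C^D)^{\otimes p}$ it has trace $D^{p-|\pi|}$. A Haar-random state $\phi$ in dimension $D$ satisfies
$$\mathbb E\,\phi^{\otimes p}=\frac{\sum_\pi P_\pi}{D(D+1)\cdots(D+p-1)}.\tag{1}$$

**Fact 2.1** (Jucys [20]). *In the group algebra of the permutations of a finite ordered set, the elements $J_c=\sum_{a<c}(a\,c)$ commute, and*
$$G(z):=\sum_\pi z^{|\pi|}\pi=\prod_c(1+zJ_c).$$

A pure state on a chain of qubits is an MPS of bond dimension $\chi$ if every prefix has a marginal of rank at most $\chi$.

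**Definition 2.2** (Random MPS). Let $\chi\ge2$ be a power of two. The chain consists of an *end site* $A$ of $\log\chi$ qubits, then *bulk sites* $1,\dots,N$ of one qubit each, then an end site $B$ of $\log\chi$ qubits. Put $n=N+2\log\chi$ and $d=2^n$.

To sample $\psi\sim\mathcal E_{\chi,N}$, start from a Haar-random state $\phi$ on $A$ and a bond register $\mathbb C^\chi$. For $j=1,\dots,N$, apply an independent Haar-random isometry $\mathbb C^\chi\to\mathbb C^2\otimes\mathbb C^\chi$ to the bond register, producing site $j$ and a new bond register. The last bond register is $B$.

Every such state is an MPS of bond dimension $\chi$, and $\mathbb E\psi=I/d$.

### 2.2 Low-degree estimation

**Definition 2.3** (Strategy). An *$(M,b)$-strategy* is a list of $M$ POVMs on $(\mathbb C^d)^{\otimes b}$, fixed in advance. Given $\psi$, round $i$ independently applies the $i$-th POVM to
$$(1-\eta)\,\psi^{\otimes b}+\eta\,\omega$$
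and returns a readout $x_i$. Here $\omega$ is the maximally mixed state on the symmetric subspace.

In other words, with probability $\eta$ a round receives copies of an unrelated Haar-random state. For $b=1$ we have $\omega=I/d$, and this is global depolarizing noise. We write outcome sets as finite; continuous outcomes only change sums to integrals. Randomized strategies are covered by conditioning on their randomness.

**Definition 2.4** (Degree and advantage). A function of $(x_1,\dots,x_M)$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ readouts. Let $\psi^{\le k}$ be the entrywise orthogonal projection of the matrix $\psi$ onto these functions, in $L^2$ of the joint law of $\psi$ and the readouts. The *degree-$k$ advantage* is defined by
$$\mathrm{Adv}_{\le k}^2=d\;\mathbb E\,\|\psi^{\le k}-\mathbb E\psi\|_2^2 .$$

For $b=1$ this is the copy-wise degree $(\infty,k)$ of [1]. It includes all polynomials of degree $k$ in the readout bits.

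The matrix $\psi^{\le k}$ is the degree-$k$ estimator of least mean squared error, and $\mathbb E\|\psi^{\le k}-\mathbb E\psi\|_1\le\mathrm{Adv}_{\le k}$. Equivalently, $\mathrm{Adv}^2_{\le k}$ is the variance that degree $k$ can explain, summed over all $4^n$ Pauli expectation values.

## 3 Discussion and related work

**Learning matrix product states.** The sweep of [2] has been extended to agnostic learning [9] and to more general tensor networks [10]. Statistical guarantees for tensor-network states from random measurements appear in [11]. The known lower bounds for mixed-state tomography [4, 5] and for testing tensor networks [12, 13] are information-theoretic. Such an argument cannot give Theorem 1.1, because $\tilde O(n\chi^2)$ single-copy readouts do determine the state. We know of no earlier evidence that efficiently learning a pure MPS from general single-copy measurements takes more copies than its number of parameters.

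**The low-degree method.** Our model adapts that of [1], which treats testing against the maximally mixed state. Testing cannot locate our threshold. One marginal of a random MPS is already far from maximally mixed in dimension $\chi$, and this can be detected with far fewer than $\chi^3$ copies.

Cumulant bounds for low-degree estimation are due to Schramm and Wein [7]. Lemma 6.1 is a version of their bound, written as a dual certificate in the spirit of Sohn and Wein [8]. Low-degree lower bounds for classical tensor problems are proved in [14, 15, 16]. There the observation model is fixed, whereas we must control every measurement.

**Random tensor networks.** Sequentially generated random MPS were studied in [17, 18]. Writing moments of random tensor networks as sums over permutations with domain walls is standard [18, 19]. The expansion of Haar integrals in monotone words, and of their cumulants in connected words, comes from [21, 22]. What we add is a measurement-independent bound on each term (Lemma 7.5) and a way to balance it against the number of domain walls (Lemma 7.6).

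**Scope.** Theorem 7.1 is an unconditional statement about low-degree estimators. Its reading as hardness for all efficient algorithms is a heuristic, and general forms of that heuristic have counterexamples [27]. The theorem requires positive noise, although $\eta=\chi^{-1/2}$ still gives a polynomial gap. It does not cover adaptivity between rounds.

## 4 Overview of techniques

**Where the exponent comes from.** Take $b=k=1$. The covariance between $\psi$ and one readout is a sum over swaps of two copies on subsets of the chain. The leading subsets are intervals. Each endpoint in the interior of the chain is a domain wall and carries a weight of about $1/\chi$. In addition, the mean square of a swap on a $D$-dimensional system, as seen by any POVM, is at most $1/D$. One readout therefore contributes roughly the following to $\mathrm{Adv}^2$.

| Interval | Walls | Contribution |
|---|---|---|
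| Inside the bulk | 2 | at most $\chi^{-4}$ |
| Containing one end site | 1 | at most $\chi^{-2}\cdot\chi^{-1}$ |
| The whole chain | 0 | at most $2^{-n}$ |

The second row gives the threshold $\chi^3$. The last row is the term that reflects global purity, and at low degree it is negligible.

**Higher degree.** We must show that the joint cumulant of $\psi$ with $t$ readouts has squared norm about $\chi^{-3t}$. It is a sum over configurations, with one permutation per site, that connect all the readouts to $\psi$.

Suppose that the permutations at the two end sites supply $g$ of the $t$ independent connections. If the permutation is trivial somewhere in the bulk, each of these $g$ connections costs one wall and every other connection costs two. The squared weight is then at most $\chi^{-2(2t-g)}$.

**Arbitrary POVMs.** It remains to gain a factor $\chi^{-g}$ from the measurement, whose vectors may be entangled across the whole chain. We contract the tensor network one readout at a time. For any order of the readouts, each wire that points forward in that order gains one over its dimension. The $g$ connections form an oriented forest, so some order makes them all point forward. A different order suppresses the configurations that are nontrivial throughout the bulk.

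## 5 Outlook

**Noiseless copies.** Noise is used only to bound the likelihood of a readout from below. We expect the threshold to persist at $\eta=0$, but do not prove this.

**Adaptivity between rounds.** An unrestricted adaptive choice can conceal an exhaustive search, as explained in [1, Section 7.5]. Ruling out efficient adaptive learners therefore seems to call for a reduction from an average-case assumption.

**Larger batches.** Our dependence on $b$ is not optimized. What is the exact tradeoff between $b=1$ and $b=\chi^2$?

**Other geometries.** On a ring every proper interval has two walls, so the count in Section 4 suggests a barrier of at least $\chi^4$ for periodic MPS. Random states on networks with cycles are not automatically normalized, and we leave this case open.

## 6 A general framework for low-degree estimation

Fix any ensemble of pure states, an $(M,b)$-strategy and $0<\eta\le1$. Let $D_b=\binom{d+b-1}{b}$.

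The input of each round is supported on the symmetric subspace, so we may compress each POVM to that subspace. We may also refine it to rank one, since this only enlarges the set of degree-$k$ estimators. Round $i$ is then described by a distribution $\mu_i$ on symmetric unit vectors $u_i$ with
$$\mathbb E_{\mu_i}|u_i\rangle\langle u_i|=\omega.\tag{2}$$
Given $\psi$, the readout $u_i$ has density
$$L_i=\eta+(1-\eta)\ell_i,\qquad \ell_i=D_b\langle u_i|\psi^{\otimes b}|u_i\rangle,$$
with respect to $\mu_i$. We write $\mathbb E_\mu$ for the expectation over independent $u_i\sim\mu_i$.

For $T\subseteq[M]$ and fixed $(u_i)_{i\in T}$, let $\kappa_T$ be the joint cumulant, over the randomness of $\psi$, of $\psi$ and $(\ell_i)_{i\in T}$. It is a $d\times d$ matrix, defined entrywise.

**Lemma 6.1** (Cumulant bound).
$$\mathrm{Adv}_{\le k}^2\le\sum_{1\le|T|\le k}\eta^{-|T|}\,d\;\mathbb E_\mu\|\kappa_T\|_2^2 .$$

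*Proof.* The joint cumulant of $\psi$ and $(L_i)_{i\in T}$ is $K_T=(1-\eta)^{|T|}\kappa_T$. In particular $K_\emptyset=\mathbb E\psi$. We have $\mathbb E_{\mu_i}L_i=1$ for every $\psi$, and a cumulant of order at least two vanishes when one argument is constant. By multilinearity,
$$\mathbb E_{\mu_i}K_T=0\qquad(i\in T).\tag{3}$$

Define a function of $\psi$ and the readouts by
$$H=\sum_{|T|\le k}H_T,\qquad H_T=\frac{K_T}{\prod_{i\in T}L_i}.$$
Let $f$ depend only on the readouts in a set $S$ with $|S|\le k$. If some $i$ lies in $T\setminus S$, then integrating over readout $i$ and using (3) gives $\mathbb E[fH_T]=0$. Hence
$$\mathbb E[fH]=\mathbb E_\mu\Big[f\sum_{T\subseteq S}K_T\,\mathbb E_\psi\prod_{i\in S\setminus T}L_i\Big]=\mathbb E_\mu\Big[f\;\mathbb E_\psi\Big[\psi\prod_{i\in S}L_i\Big]\Big]=\mathbb E[f\psi].$$
The middle step is the moment-cumulant formula, grouped by the block that contains $\psi$.

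Thus $H$ and $\psi$ have the same projection to degree $k$, and $\mathrm{Adv}^2_{\le k}\le d\,\mathbb E\|H-K_\emptyset\|_2^2$. For $T\ne T'$, the terms $H_T$ and $H_{T'}$ are orthogonal, by (3) applied to an index in exactly one of the two sets. Finally, $L_i\ge\eta$ gives
$$\mathbb E\|H_T\|_2^2=\mathbb E_\psi\mathbb E_\mu\frac{\|K_T\|_2^2}{\prod_{i\in T}L_i}\le\eta^{-|T|}\,\mathbb E_\mu\|\kappa_T\|_2^2.\qquad\square$$

## 7 Low-degree hardness of learning matrix product states

**Theorem 7.1.** *Let $N\ge32\log^2\chi$, $\psi\sim\mathcal E_{\chi,N}$ and $0<\eta\le1$. Let $M,b,k$ be positive integers with*
$$\delta:=\frac{2^{20}\,M\,N^3(bk)^6}{\eta\,\chi^3}\le1 .$$
*Then every $(M,b)$-strategy satisfies $\mathrm{Adv}_{\le k}^2\le\delta$.*

We keep these hypotheses throughout the section. Put $Q=8N(bk)^2$. The condition $\delta\le1$ implies
$$2bk\le Q\le\chi/2,\qquad b^2\le\chi^2\le 2^{N/2}\le d.\tag{4}$$

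Fix a set $T$ of $t$ rounds, with $1\le t\le k$, and label them $1,\dots,t$. We work with an ordered set of $p=1+bt\le\chi/2$ copies,
$$\Omega=\Omega_0\sqcup\Omega_1\sqcup\dots\sqcup\Omega_t .$$
The *batch* $\Omega_0=\{0\}$ carries the matrix being estimated. For $i\ge1$, the batch $\Omega_i$ consists of the $b$ copies in round $i$. We write $[c]$ for the index of the batch containing copy $c$.

For a $d\times d$ matrix $X$ depending on $u_1,\dots,u_t$, define the norm
$$\|X\|_\mu=\big(\mathbb E_\mu\|X\|_2^2/d\big)^{1/2}.$$
The quantity in Lemma 6.1 is then $d\,\mathbb E_\mu\|\kappa_T\|_2^2=\|d\kappa_T\|_\mu^2$.

### 7.1 Cumulants as sums over connected configurations

A *monotone word* $w$ is a possibly empty sequence of transpositions $(a_1\,c_1)\cdots(a_r\,c_r)$, called its letters, with $a_j<c_j$ and $c_1\le\dots\le c_r$. Let $\mathrm{len}(w)=r$. If the $c_j$ take $r'$ distinct values, put
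$$\alpha(w)=(-1)^{r-r'}(2\chi)^{-r}.$$

A *configuration* $\gamma=(\pi_0;w_0,w_1,\dots,w_N)$ consists of a permutation $\pi_0$ of $\Omega$ and $N+1$ monotone words. It determines permutations $\pi_j=w_j\pi_{j-1}$ for $1\le j\le N$. We set $\pi_A=\pi_0$ and $\pi_B=\pi_N$. The word $w_0$ changes no permutation; it accounts for the normalization of $\phi$.

Let $P_\gamma$ act as $P_{\pi_v}$ on each site $v$. The weight and cost of $\gamma$ are
$$\alpha(\gamma)=(-\chi^{-2})^{\mathrm{len}(w_0)}\prod_{j=1}^N\alpha(w_j),\qquad W(\gamma)=2\,\mathrm{len}(w_0)+\sum_{j=1}^N\mathrm{len}(w_j).$$
Note that $|\alpha(\gamma)|\le\chi^{-W(\gamma)}$.

**Lemma 7.2** (Moments). *For any ordered set of $p\le\chi$ copies,*
$$d^p\,\mathbb E\psi^{\otimes p}=\sum_\gamma\alpha(\gamma)P_\gamma,$$
*and the series converges absolutely.*

*Proof.* By (1),
$$\chi^{2p}\,\mathbb E\phi^{\otimes p}=\prod_{j=0}^{p-1}\Big(1+\frac j{\chi^2}\Big)^{-1}\sum_{\pi_0}P_{\pi_0}\otimes P_{\pi_0}.$$
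The $(j+1)$-st copy is the larger entry of exactly $j$ transpositions. Expanding each factor as a geometric series therefore turns the product into $\sum_{w_0}(-\chi^{-2})^{\mathrm{len}(w_0)}$.

Next let $V:\mathbb C^\chi\to\mathbb C^{2\chi}$ be a Haar-random isometry. By unitary invariance and Schur-Weyl duality,
$$\chi^{-p}\,\mathbb E\big[V^{\otimes p}P_\sigma V^{\dagger\otimes p}\big]=(2\chi)^{-p}\sum_\pi y_\pi P_\pi$$
for some element $y=\sum_\pi y_\pi\pi$ of the group algebra. Taking the trace against $P_\tau^\dagger$ gives
$$\chi^{-|\tau\sigma^{-1}|}=\sum_\pi y_\pi(2\chi)^{-|\tau\pi^{-1}|}\qquad\text{for all }\tau.$$
That is, $G(\frac1\chi)\sigma=G(\frac1{2\chi})y$. By Fact 2.1,
$$y=\prod_c\frac{1+J_c/\chi}{1+J_c/(2\chi)}\,\sigma=\prod_c\Big(1+\sum_{r\ge1}(-1)^{r-1}\Big(\frac{J_c}{2\chi}\Big)^r\Big)\sigma=\sum_w\alpha(w)\,w\sigma .$$
All these series converge absolutely because $J_c$ has fewer than $\chi$ terms. A permutation of copies of $\mathbb C^2\otimes\mathbb C^\chi$ acts as $P_\pi\otimes P_\pi$. Applying the last formula to the bond register $N$ times proves the lemma. $\square$

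Associate with $\gamma$ a graph on $\{0,\dots,t\}$. It has an edge $\{[c],[\pi_0(c)]\}$ for each copy $c$, and an edge $\{[a],[c]\}$ for each letter $(a\,c)$ of each word. Call $\gamma$ *connected* if this graph is connected. Define a matrix on copy $0$ by
$$X_\gamma=\langle u_1\otimes\dots\otimes u_t|\,P_\gamma\,|u_1\otimes\dots\otimes u_t\rangle .$$

**Lemma 7.3** (Cumulants).
$$\|d\kappa_T\|_\mu\le\Big(\frac2{b!}\Big)^t\sum_{\gamma\text{ connected}}\chi^{-W(\gamma)}\|X_\gamma\|_\mu .$$

*Proof.* Put $\xi_0=d\psi$ and $\xi_i=d^b\langle u_i|\psi^{\otimes b}|u_i\rangle$. For each $S\subseteq\{0,\dots,t\}$, Lemma 7.2 writes $\mathbb E_\psi\prod_{i\in S}\xi_i$ as the sum of $\alpha(\gamma)X_\gamma$ over configurations on the batches in $S$.

A configuration restricts to a connected configuration on each component of its graph. Conversely, configurations on disjoint sets of batches merge in exactly one way. Indeed, letters with the same larger entry belong to the same component, so the monotone interleaving of the words is unique. Both $\alpha(\gamma)$ and $X_\gamma$ are multiplicative under merging.

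The sums over connected configurations therefore satisfy the moment-cumulant relations, which determine the cumulants. Since $\ell_i=(D_b/d^b)\xi_i$, we get
$$d\kappa_T=(D_b/d^b)^t\sum_{\gamma\text{ connected}}\alpha(\gamma)X_\gamma.$$
By (4), $D_b/d^b\le e^{b^2/(2d)}/b!\le2/b!$. The triangle inequality finishes the proof. $\square$

### 7.2 A bound for arbitrary measurements

We view $X_\gamma$ as a tensor network. For $i\ge1$, the ket $u_i$ and the bra $\bar u_i$ each have a leg $(v,c)$ for every site $v$ and copy $c\in\Omega_i$. The ket legs of copy $0$ are the inputs of $X_\gamma$, and its bra legs are the outputs. For every $v$ and $c\in\Omega$, a *wire* runs from the ket leg $(v,c)$ to the bra leg $(v,\pi_v(c))$.

We first bound the marginals of $\omega$.

**Lemma 7.4.** *Let $S$ be a set of legs of one round, with $h$ legs at end sites and $q$ legs at bulk sites. Then $\|\omega_S\|\le2\chi^{-h}2^{-q/2}$.*

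*Proof.* Write $\omega$ using (1), whose denominator is at least $d^b$. Let $d_v$ be the dimension of site $v$, and let $S_v$ be the set of copies retained there. At site $v$, the partial trace of $P_\pi$ is $d_v^{\,c_v}$ times a permutation operator, where $c_v$ counts the cycles of $\pi$ that avoid $S_v$.

We have $c_v\le b-|S_v|$ and $c_v\le b-|\pi|$. Use the first bound at end sites and the average of the two at bulk sites. This gives
$$\|\omega_S\|\le\chi^{-h}2^{-q/2}\sum_{\pi\in S_b}2^{-N|\pi|/2}.$$
By Fact 2.1 and (4), the last sum is $\prod_{j<b}(1+j2^{-N/2})\le e^{1/2}<2$. $\square$

For a permutation $\pi$ of $\Omega$, define
$$F(\pi)=\mathrm{span}\{e_{[c]}-e_{[\pi(c)]}:c\in\Omega\}\subseteq\mathbb R^{\{0,\dots,t\}},\qquad s(\pi)=\#\{c:[c]\ne[\pi(c)]\}.$$
Clearly $\dim F(\pi)\le s(\pi)$. The two parameters of a configuration that matter are
$$g=\dim\big(F(\pi_0)+F(\pi_N)\big)\le t,\qquad s=\min_{1\le j\le N}s(\pi_j).$$

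**Lemma 7.5** (Measurement bound). *Every configuration satisfies $\|X_\gamma\|_\mu\le2^t\chi^{-g/2-4s}$.*

*Proof.* **Step 1: a bound for each order of the rounds.** Choose any order, and relabel the rounds so that it is $1,\dots,t$. Arrange the network on a line as
$$\text{inputs},\ \bar u_1,\ u_1,\ \bar u_2,\ u_2,\ \dots,\ \bar u_t,\ u_t,\ \text{outputs}.$$
Let $\mathrm{In}_i$ be the legs of $\bar u_i$ whose wires come from the inputs or from an earlier round. Let $\mathrm{Out}_i$ be the legs of $u_i$ whose wires go to a later round or to the outputs.

To each gap in the line, attach the tensor product of the spaces of all wires that cross it, in either direction. Each tensor defines a linear map from the gap on its left to the gap on its right. To obtain this map, reshape the tensor as a matrix from its left-attached legs to its right-attached legs, and act as the identity on passing wires.

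Call these maps $R_i$ for $\bar u_i$ and $C_i$ for $u_i$. A reshaped unit vector has operator norm at most one, so both are contractions. Moreover, $R_i^\dagger R_i$ is the marginal of $|u_i\rangle\langle u_i|$ on $\mathrm{In}_i$, tensored with an identity. Likewise, $C_iC_i^\dagger$ is its marginal on $\mathrm{Out}_i$, tensored with an identity.

With $Z_i=C_iR_i$ we have $X_\gamma=Z_t\cdots Z_1$. Since $Z_i^\dagger Z_i\preceq R_i^\dagger R_i$ and $Z_iZ_i^\dagger\preceq C_iC_i^\dagger$, equation (2) gives
$$\|\mathbb E Z_i^\dagger Z_i\|\le\|\omega_{\mathrm{In}_i}\|,\qquad\|\mathbb E Z_iZ_i^\dagger\|\le\|\omega_{\mathrm{Out}_i}\|.$$

Let $\Phi_i(Y)=\mathbb E\,Z_iYZ_i^\dagger$. For all $Y$ and $Y'$, Cauchy-Schwarz gives
$$|\mathrm{tr}(Y'\Phi_i(Y))|\le\big(\mathbb E\|Z_i^\dagger Y'\|_2^2\big)^{1/2}\big(\mathbb E\|Z_iY\|_2^2\big)^{1/2}\le\|\omega_{\mathrm{Out}_i}\|^{1/2}\|\omega_{\mathrm{In}_i}\|^{1/2}\,\|Y'\|_2\|Y\|_2 .$$
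This bounds the norm of $\Phi_i$ between Frobenius norms. By independence,
$$\mathbb E_\mu\|X_\gamma\|_2^2=\mathrm{tr}\big(I_d\cdot\Phi_t\circ\dots\circ\Phi_1(I_d)\big).$$
Using $\|I_d\|_2^2=d$ and Lemma 7.4, we obtain
$$\|X_\gamma\|_\mu^2\le\prod_{i=1}^t\|\omega_{\mathrm{In}_i}\|^{1/2}\|\omega_{\mathrm{Out}_i}\|^{1/2}\le2^t\chi^{-h/2}\,2^{-q/4}.\tag{5}$$
Here $h$ and $q$ are the total numbers of end-site and bulk-site legs in the sets $\mathrm{In}_i$ and $\mathrm{Out}_i$. A wire from a round to a later round contributes two legs. A wire between copy $0$ and a round contributes one leg, whatever the order.

**Step 2: an order suited to the end sites.** Assign the vector $e_{[c]}-e_{[\pi_v(c)]}$ to the wire leaving $(v,c)$. The vectors of the end-site wires span a space of dimension $g$.

Suppose that $z\in\{0,1,2\}$ of the two end sites move copy $0$. Each such site has two wires touching copy $0$. The vectors around a cycle sum to zero, so deleting both wires lowers the dimension of the span by at most one. The end-site wires that avoid copy $0$ therefore contain a forest on $\{1,\dots,t\}$ with at least $g-z$ edges.

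An oriented forest has no directed cycle, so in some order all of these wires point forward. For that order, $h\ge2(g-z)+2z=2g$. Hence (5) gives $\|X_\gamma\|_\mu^2\le2^t\chi^{-g}$.

**Step 3: an order suited to the bulk.** Averaged over any order and its reverse, each wire between distinct batches contributes one leg. One of the two orders thus has $q\ge\sum_{j=1}^N s(\pi_j)\ge Ns$. Hence (5) gives $\|X_\gamma\|_\mu^2\le2^t2^{-Ns/4}$.

**Step 4: interpolation.** Take the geometric mean of these two bounds with weights $1-\lambda$ and $\lambda$, where $\lambda=1/\log\chi$. We have $\chi^{\lambda g}=2^g\le2^t$. Since $N\ge32\log^2\chi$, we also have $2^{-\lambda Ns/4}\le\chi^{-8s}$. Therefore $\|X_\gamma\|_\mu^2\le4^t\chi^{-g-8s}$. $\square$

### 7.3 The cost of connectivity

The next lemma is a variant of the Riemann-Hurwitz bound on the length of a transitive factorization.

**Lemma 7.6.** *Every connected configuration satisfies $W\ge2t-g-2s$.*

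*Proof.* Apply the letters of $w_1,\dots,w_N$ one at a time. This gives a walk $\pi_0=\sigma_0,\sigma_1,\dots,\sigma_R=\pi_N$ that passes through every $\pi_j$, with $R=W-2\,\mathrm{len}(w_0)$.

The space $F(\sigma)$ is spanned by the vectors $e_{[a]}-e_{[c]}$ with $a$ and $c$ in a common cycle of $\sigma$. Multiplying by $(a\,c)$ either merges the cycles of $a$ and $c$, or splits their common cycle so as to separate them. So of two consecutive spaces along the walk, one equals the other plus the span of $e_{[a]}-e_{[c]}$.

Choose $\pi_*\in\{\pi_1,\dots,\pi_N\}$ with $s(\pi_*)=s$. Follow the walk outward from $\pi_*$ to both of its ends, and let $y$ be the total number of steps at which $\dim F$ drops. The number of steps at which it rises is
$$y+\dim F(\pi_0)+\dim F(\pi_N)-2\dim F(\pi_*)\ge y+g-2s .$$
Hence $R\ge2y+g-2s$.

Now follow the walk inward from both ends. The sum of the spaces seen so far starts with dimension $g$. It can grow only at those same $y$ steps, and by at most one each time. Thus $\sum_iF(\sigma_i)$ has dimension at most $g+y$.

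This sum contains $F(\pi_0)$ and the vector of every letter of $w_1,\dots,w_N$. Together with the vectors of the letters of $w_0$, these are the edge vectors of a connected graph on $t+1$ vertices, and so they span a space of dimension $t$. It follows that $y+\mathrm{len}(w_0)\ge t-g$. Therefore
$$W=R+2\,\mathrm{len}(w_0)\ge2(t-g)+g-2s.\qquad\square$$

### 7.4 Proof of Theorem 7.1

Since $g\le t$, Lemma 7.6 gives $W+g/2+2s\ge\max(W,3t/2)$. Combined with Lemma 7.5, this shows that every connected configuration satisfies
$$\chi^{-W}\|X_\gamma\|_\mu\le2^t\chi^{-\max(W,\,3t/2)-2s}.\tag{6}$$

We count the configurations with given $W$ and $s$. Each is determined by the following data.

- *The words.* List all letters together with the indices of their words, writing each letter of $w_0$ twice. This is a string of length $W$ over an alphabet of size $(N+1)\binom p2\le Np^2$.
- *The position of $\pi_*$ along the walk.* There are at most $W+1\le2^W$ choices.
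- *The permutation $\pi_*$.* There are at most $p^{2s}$ choices for the copies that leave their batch and for their images. There are at most $b!^{\,t}$ choices for the rest.

Since $2Np^2\le Q$, the count is at most $Q^Wp^{2s}\,b!^{\,t}$. Lemma 7.3 and (6) now give
$$\|d\kappa_T\|_\mu\le4^t\sum_{s\ge0}\Big(\frac p\chi\Big)^{2s}\sum_{W\ge0}Q^W\chi^{-\max(W,\,3t/2)}.$$
The sum over $s$ is at most $2$. Because $2\le Q\le\chi/2$, the terms with $W\le3t/2$ and those with $W>3t/2$ each sum to at most $2(Q/\chi)^{3t/2}$. Hence
$$\|d\kappa_T\|_\mu^2\le64\cdot16^t\,(Q/\chi)^{3t}\le\big(2^{10}Q^3/\chi^3\big)^t .$$
By Lemma 6.1,
$$\mathrm{Adv}^2_{\le k}\le\sum_{t\ge1}\binom Mt\Big(\frac{2^{10}Q^3}{\eta\chi^3}\Big)^t\le e^{\delta/2}-1\le\delta.\qquad\square$$

### 7.5 Consequence for tomography

The matrix $\psi$ has superpolynomially many entries. The hardness already appears in a task whose output is a $\chi\times\chi$ matrix.

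**Corollary 7.7.** *Under the hypotheses of Theorem 7.1, every estimator $\hat\rho$ whose entries have degree at most $k$ satisfies*
$$\chi\,\mathbb E\|\hat\rho-\psi_A\|_2^2\ge\frac{\chi^2-1}{\chi^2+1}-\delta .$$
*The constant estimator $I/\chi$ attains the value $(\chi^2-1)/(\chi^2+1)$.*

*Proof.* We have $\psi_A=\phi_A$, and (1) gives $\mathbb E\,\mathrm{tr}\,\phi_A^2=2\chi/(\chi^2+1)$. This proves the second claim.

The best degree-$k$ estimator of $\psi_A$ is the marginal $(\psi^{\le k})_A$. By Pythagoras, it improves on the constant estimator by $\mathbb E\|(\psi^{\le k}-I/d)_A\|_2^2$. Every matrix $Y$ satisfies $\chi\|Y_A\|_2^2\le d\|Y\|_2^2$, so the improvement is at most $\delta/\chi$. $\square$

**Remark 7.8** (Tomography solves this task). Given an estimate $\hat\psi$ of the whole state, let $\hat\rho$ be $\hat\psi_A$ with its eigenvalues capped at $5/\chi$. This is efficiently computable from an MPS description of $\hat\psi$.

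By the standard norm bound for a square Gaussian matrix, $\|\psi_A\|\le5/\chi$ except with probability $e^{-\Omega(\chi)}$. When this holds, the cap removes mass at most $\|\hat\psi_A-\psi_A\|_1$. Thus $\|\hat\rho-\psi_A\|_1\le2\|\hat\psi-\psi\|_1$ and $\|\hat\rho-\psi_A\|\le5/\chi$. Consequently
$$\chi\,\mathbb E\|\hat\rho-\psi_A\|_2^2\le10\,\mathbb E\|\hat\psi-\psi\|_1+o(1).$$
Tomography to a small constant error therefore achieves what Corollary 7.7 rules out for low degree.

## 8 Upper bounds

In this section $\psi$ is any $n$-qubit MPS of bond dimension $\chi$. We receive copies of $\rho=(1-\eta)\psi+\eta I/d$ with $\eta\le1/2$. The accuracy $\varepsilon$ and failure probability $\beta$ lie in $(0,1/2)$.

### 8.1 Unbounded and degree-one post-processing

Both parts of the next proposition are standard. The first shows that the gap is real, and the second shows that Corollary 7.7 has the right exponent.

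**Proposition 8.1.**

1. *Random Clifford measurements on $O\big((n\chi^2\log(n/\varepsilon)+\log(1/\beta))/\varepsilon^2\big)$ copies determine $\psi$ to infidelity $\varepsilon$ with probability $1-\beta$.*
2. *From $m$ single-copy measurements, an estimator of degree one achieves $\chi\,\mathbb E\|\hat\rho-\psi_A\|_2^2=O(\chi^3/m)$.*

*Proof.* An MPS is a product of $n$ isometries of size at most $2\chi\times\chi$. Approximating each to operator norm $O(\varepsilon/n)$ gives an $O(\varepsilon)$-net of size $K=\exp(O(n\chi^2\log(n/\varepsilon)))$. Classical shadows [3] estimate $K$ fidelities to error $O(\varepsilon)$ from $O(\log(K/\beta)/\varepsilon^2)$ copies. Since $\langle\varphi|\rho|\varphi\rangle=(1-\eta)|\langle\varphi|\psi\rangle|^2+\eta/d$, the net point with the largest estimate proves the first part.

For the second part, measure $A$ with the uniform rank-one POVM. For the outcome $u$, the matrix $(\chi+1)|u\rangle\langle u|$ has mean $(1-\eta)\psi_A+(1+\eta/\chi)I$ and Frobenius norm $\chi+1$. Averaging and solving for $\psi_A$ gives mean squared error at most $4(\chi+1)^2/m$. $\square$

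### 8.2 A polynomial-time protocol

We combine the sweep of [2] with linear inversion [24] and shallow random measurements [23, 25]. Two results are used as black boxes.

- **Shallow designs** [23, Corollary 1]. On $j$ qubits there are one-dimensional random circuits $U$ of depth $O(\log(j/\zeta))$ that form a unitary $3$-design with relative error $\zeta$. In particular, the first three moment operators of $U|x\rangle$ lie between $1-\zeta$ and $1+\zeta$ times those in (1).
- **Matrix Bernstein** [26]. Let $Z$ be a random $r\times r$ matrix with $0\preceq Z\preceq RI$ and $\|\mathbb EZ^2\|\le v$. The average of $m$ independent samples deviates from $\mathbb EZ$ by more than $\zeta$ in operator norm with probability at most $2r\exp\big(-m\zeta^2/(2v+2R\zeta/3)\big)$.

**Theorem 8.2.** *There is a non-adaptive single-copy protocol that uses $O(n^3\chi^3\varepsilon^{-2}\log(n\chi/\beta))$ copies, circuits of depth $O(\log(n\chi/\varepsilon))$, and time $\mathrm{poly}(n,\chi,1/\varepsilon,\log(1/\beta))$. With probability $1-\beta$, it outputs an MPS $\hat\psi$ of bond dimension $\chi$ with $|\langle\hat\psi|\psi\rangle|^2\ge1-\varepsilon$.*

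*Proof.* Put $\zeta=\varepsilon/(16n\chi)$ and $m_1=\lceil C\chi\zeta^{-2}\log(n\chi/\beta)\rceil$ for a large constant $C$. Let $\psi_{\le j}$ and $\rho_{\le j}$ denote marginals on the first $j$ qubits.

**Measurements.** For each $j\le n$, take $m_1$ copies. Measure the first $j$ qubits of each in the basis $\{U|x\rangle\}_x$, with an independent shallow design $U$. Write $D=2^j$. The observed vector $u$ has density $D\langle u|\rho_{\le j}|u\rangle$ relative to the law of $U|x\rangle$ for uniform $x$.

**One step of the sweep.** We construct projectors $\Pi_j$ of rank at most $\chi$ on the first $j$ qubits, starting from $\Pi_0=1$. Given $\Pi_{j-1}$, which is independent of the data for step $j$, put
$$\Pi=\Pi_{j-1}\otimes I_2,\qquad Z=(D+1)\,\Pi|u\rangle\langle u|\Pi,$$
$$Y=\Pi(\rho_{\le j}+I)\Pi=(1-\eta)\,\Pi\psi_{\le j}\Pi+(1+\eta/D)\,\Pi .$$
The second moment of the design gives $(1-\zeta)Y\preceq\mathbb EZ\preceq(1+\zeta)Y$, so $\|\mathbb EZ-Y\|\le2\zeta$. The third moment gives
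$$\mathbb EZ^2\preceq(1+\zeta)\,\Pi\big[\mathrm{tr}(\Pi)(I+\rho_{\le j})+\mathrm{tr}(\Pi\rho_{\le j})I+I+2\rho_{\le j}\big]\Pi,$$
so $\|\mathbb EZ^2\|\le16\chi$.

Replace $Z$ by zero whenever $\|Z\|>16\chi/\zeta$. Since $Z^2=\|Z\|Z$, this changes the mean by at most $\zeta$ in operator norm. Let $\hat Y$ be the average of the truncated samples. Apply matrix Bernstein on the range of $\Pi$, which has dimension at most $2\chi$. It gives $\|\hat Y-Y\|\le4\zeta$ with probability at least $1-\beta/n$.

Let $r=\min(\chi,\mathrm{rank}\,\Pi)$ if $j<n$, and let $r=1$ if $j=n$. Take $\Pi_j\preceq\Pi$ to be the projector onto the top $r$ eigenvectors of $\hat Y$.

**Error.** The matrix $\Pi\psi_{\le j}\Pi$ has rank at most $r$, so its support lies in the range of some rank-$r$ projector $\Pi^*\preceq\Pi$. From $\mathrm{tr}(\Pi_j\hat Y)\ge\mathrm{tr}(\Pi^*\hat Y)$ we get
$$(1-\eta)\big[\mathrm{tr}(\Pi_{j-1}\psi_{\le j-1})-\mathrm{tr}(\Pi_j\psi_{\le j})\big]=\mathrm{tr}\big((\Pi^*-\Pi_j)Y\big)\le8\chi\zeta .$$
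Each step thus loses weight at most $16\chi\zeta=\varepsilon/n$. The rank-one projector $\hat\psi=\Pi_n$ satisfies $\mathrm{tr}(\hat\psi\psi)\ge1-\varepsilon$.

**Running time.** The nested ranges of the $\Pi_j$ are stored as a chain of isometries of size at most $2\chi\times\chi$. This is also an MPS description of $\hat\psi$. Each $u$ is prepared by a one-dimensional circuit of depth $O(\log(n/\zeta))$, so it is an MPS of bond dimension $\mathrm{poly}(n/\zeta)$. The coordinates of $\Pi u$ are then found by a polynomial-time contraction. $\square$

**Remark 8.3** (Collective measurements). By [6, Theorem 1.3], a state in dimension $2\chi$ can be learned to trace distance $\varepsilon'$ with probability $1-\beta'$ from $O((\chi^2+\log(1/\beta'))/\varepsilon'^2)$ copies, using a polynomial-time collective measurement.

At step $j$ of the sweep, one may instead project fresh copies onto the range of $\Pi$, which succeeds with probability at least $1/4$. Applying [6] to the projected copies with $\varepsilon'=\Theta(\varepsilon/n)$ and repeating the error analysis gives a polynomial-time learner that uses $\tilde O(n^3\chi^2/\varepsilon^2)$ copies. This is the sequential learner of [2] with an optimal subroutine; see also [10].
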